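# Noise alone suffices for continuous time policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the value function of a feedback policy in an unknown controlled diffusion on $\mathbb R^d$ from $n$ rollouts. Existing guarantees need smooth closed-loop dynamics, which excludes the discontinuous policies produced by greedy improvement. We show that no smoothness is needed. For bounded measurable coefficients and uniformly elliptic noise, a temporal difference method with shrinking lookahead has error $\tilde O(n^{-1/2}+n^{-2/d})$ at a typical visited state. This rate is parametric up to dimension four. It is minimax optimal up to logarithms, even if the noise is known and a simulator is available. The same estimator has root mean square error $\tilde O(n^{-1/d})$. For $d\ge4$ we prove that no better root mean square exponent holds for all ellipticity constants.

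**Keywords:** Continuous time reinforcement learning, policy evaluation, measurable coefficients, Harnack inequality, minimax rates.

## 1. Introduction

Consider a controlled stochastic differential equation under a fixed feedback policy $u$,

$$dX_t=\mu(X_t,u(X_t))\,dt+\sigma(X_t,u(X_t))\,dW_t,$$

with unknown coefficients. The task is to learn, from observed trajectories, the value function

$$v(x)=\mathbb E_x\int_0^\infty e^{-\beta t}r(X_t,u(X_t))\,dt .$$

Robertson, Newton and Szepesvári (2026) argued that noise makes this task easier. If the noise is uniformly elliptic, the closed-loop coefficients are $C^{k-1}$ and the reward is in $H^{k-2}$, then $v$ is locally in $H^k$. For $k>d/2$ this is a Matérn reproducing kernel Hilbert space, and their algorithm TAR learns $v$ by kernel regression with a simulator.

In that argument, noise amplifies smoothness that is already present. The policies that arise in policy improvement have none: a greedy policy over finitely many actions is discontinuous. When the action enters $\sigma$, the closed-loop diffusion matrix is then merely measurable. In this generality $v$ is Hölder continuous with an exponent that degenerates with the ellipticity constant (Safonov, 1987), and even $W^{1,1}$ estimates fail (Le et al., 2026). One would expect the statistical rate to degenerate too. We show that it does not.

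### Contributions

- We give an estimator with error $\tilde O(n^{-1/2}+n^{-2/d})$ at a typical visited state, for every measurable policy (Theorem 7). It uses plain rollouts and does not know the ellipticity constant.
- We prove a matching lower bound, which holds even for Brownian noise, a known reward and arbitrary resets (Theorem 12). For comparison, ordinary regression of a function with two bounded derivatives has the slower minimax rate $n^{-2/(d+4)}$ (Stone, 1982).
- For $d\ge4$ we determine what noise alone gives under stronger losses (Theorem 13). Over all ellipticity constants, the best root mean square exponent is exactly $1/d$, and accuracy along a whole trajectory admits no positive exponent.

### Related literature

Besides Robertson et al. (2026), the closest work is Mou (2025), which analyses least-squares temporal difference learning for elliptic diffusions. It assumes several bounded derivatives of the coefficients and reward, and a Lipschitz log stationary density. Mou (2026) treats control of the drift. Nickl and Ray (2020) obtained parametric rates for the invariant density in dimension at most three, with smooth drift and Brownian noise. We know of no earlier sharp rate for measurable diffusion matrices.

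Our algorithm is a form of fitted value iteration (Munos and Szepesvári, 2008). Decreasing lookahead schedules were proposed for tabular problems by Kearns and Singh (2000). The analysis writes the bias as a product of two approximation errors, as in finite element duality arguments and debiased estimation (Chernozhukov et al., 2018). Caffarelli and Souganidis (2008) used estimates of the type in Theorem 3 to obtain rates for finite difference schemes.

## 2. Preliminaries and problem formulation

We absorb the policy into the coefficients, write $a=\sigma\sigma^\top$, and rescale so that $\beta=1$ and $|r|\le1$. Throughout, $d\ge2$.

**Assumption 1 (Bounded, uniformly elliptic dynamics).** The functions $\mu,a,r$ are Borel, $|\mu|\le\Lambda$ and $\Lambda^{-1}I\preceq a\preceq\Lambda I$. The initial state satisfies $|X_0|\le\Lambda$. The process $X$ is a time-homogeneous strong Markov family of weak solutions.

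Such a family exists (Krylov, 1973) but need not be unique (Nadirashvili, 1997). Our results hold for each one. Let $\mathcal M(\Lambda)$ be the class of these Markov reward processes. Unlike Robertson et al., we do not allow the coefficients to grow at infinity.

**Assumption 2 (Rollouts).** The learner observes $n$ independent episodes $(X_t,r(X_t))_{t<\zeta}$, where $\zeta$ is an independent exponential time of mean one. Within an episode, every function is taken to vanish at $X_t$ for $t\ge\zeta$.

Let $m(E)=\mathbb E\int_0^\zeta1_E(X_t)\,dt$ be the occupancy distribution. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, $\|\cdot\|_1$ for the norm of $L^1(m)$, and $\|f\|_E=\|f1_E\|$. The maximum norm of a vector is $|x|_\infty$. Constants $c,C,p>0$ depend only on $d$ and $\Lambda$ unless stated otherwise. The symbol $\lesssim$ hides a factor $C\log^Cn$.

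Let $P_t$ be the transition kernel of $X$ and $S_t=e^{-t}P_t$, so that $v=\int_0^\infty S_tr\,dt$. From the definitions and Jensen's inequality,

$$mS_t\le m,\qquad \|S_t\|\le e^{-t/2},\qquad |v|\le1,\qquad |v-S_tv|\le t. \tag{1}$$

Expanding the square and using $mS_t\le m$ gives, within an episode,

$$\int\mathbb E_x\big(f(X_t)-f(x)\big)^2\,m(dx)\le2\langle f,(I-S_t)f\rangle. \tag{2}$$

## 3. Elliptic PDE theory for measurable coefficients

We use three known results.

**Theorem 1 (Harnack inequality).** For $\theta\in(0,1)$ and $K\ge1$ there is $C=C(d,\Lambda,\theta,K)$ such that
$$P_{\theta t}(x,\cdot)\le C\,P_t(y,\cdot)\quad\text{whenever }0<t\le2\text{ and }|x-y|\le K\sqrt t.$$
Moreover, $P_tf$ is continuous for $t>0$ and bounded Borel $f$.

The inequality is due to Krylov and Safonov (1980). For an arbitrary Markov family it follows by chaining Theorem 6.1 of Krylov (2021). That theorem is local and assumes $\mu\in L^d$, which can be arranged by removing the drift outside a ball with Girsanov's theorem. For the continuity statement, see Yastrzhembskiy (2020). By (1), it implies that $v$ is continuous.

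**Theorem 2 (Krylov, 1980, Chapter 2).** For Borel $E$ of Lebesgue measure $|E|$, we have $m(E)\le C|E|^{1/d}$.

Let $\mathcal P(H)=\inf\{\operatorname{tr}(AH):\Lambda^{-1}I\preceq A\preceq\Lambda I\}$.

**Theorem 3 (Lin, 1986; Armstrong et al., 2012, Proposition 3.1).** Let $w$ be continuous on the unit ball, with $|w|\le1$ and $\mathcal P(D^2w)\le0$ in the viscosity sense. Let $\lambda\ge1$. Outside a set of Lebesgue measure $C\lambda^{-c}$, every $x$ with $|x|<1/2$ admits a vector $k$ such that
$$w(y)\ge w(x)+k\cdot(y-x)-\lambda|y-x|^2\quad\text{for all }|y|<1.$$

## 4. Smoothing effect of noise under an arbitrary policy

Noise does make $v$ regular, provided regularity is measured against $m$. The following lemma records versions of bounds of Fabes and Stroock (1984) and Escauriaza (2000).

**Lemma 4 (Geometry of the occupancy distribution).** Let $B$ be a cube of side $\varrho\le1$.

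(a) If $B'$ is a cube whose side is comparable to $\varrho$ and whose distance from $B$ is $O(\varrho)$, then $m(B')\le Cm(B)$. In particular $m(B)>0$.

(b) Every affine $f$ satisfies $\sup_B|f|\le C\,m(B)^{-1}\int_B|f|\,dm$.

(c) For $x\in B$ and $t>0$, $\;S_t(x,\cdot)\le C(1+\varrho^2/t)^C\,m(\cdot)/m(B)$.

**Proof.** (a) Let $x$ be the centre of $B$, and choose a constant $\theta$ with $P_{\theta\varrho^2}(x,B)\ge1/2$. Theorem 1 gives $S_{\varrho^2}(y,B)\ge c$ for $y\in B'$. Integrate against $m$ and use (1).

(b) On some corner subcube of side $\varrho/4$, $|f|$ is at least half its maximum. Apply (a).

(c) Let $s=\min(t,\varrho^2)$, and take a cube $B'\subset B$ of side $\sqrt s$ containing $x$. For $y\in B'$ we have $S_s(x,\cdot)\le CS_{2s}(y,\cdot)$, and hence $S_t(x,\cdot)\le CS_{t+s}(y,\cdot)$. Averaging over $y$ gives $S_t(x,\cdot)\le Cm/m(B')$. Now iterate (a). ∎

Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$, and let $kB$ be the concentric $k$-fold dilate of $B$. Fix $h=2^{-J}$ and call the cubes of $\mathcal D_J$ *cells*. Let $\Pi$ be the orthogonal projection in $L^2(m)$ onto functions that are affine on every cell. By Lemma 4(b), $\Pi$ is bounded in the supremum norm on each cell. Put

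$$D(f)=\iint(f(y)-f(x))^2\,S_{h^2}(x,dy)\,m(dx).$$

The next lemma is the usual passage from a minorization to a Poincaré inequality.

**Lemma 5.** For all $f\in L^2(m)$, $\;\|(I-\Pi)f\|^2\le CD(f)\le2C\langle f,(I-S_{h^2})f\rangle$.

**Proof.** For $x$ in a cell $Q$ with centre $x_Q$, Theorem 1 gives $S_{h^2}(x,\cdot)\ge cP_{h^2/2}(x_Q,\cdot)$. For each fixed $y$,
$$\int_Q(f(x)-f(y))^2\,m(dx)\ge\|(I-\Pi)f\|_Q^2,$$
because constants are affine. Integrate over $y$ and sum over $Q$. The second inequality follows from (2). ∎

Define the approximation error $b=(I-\Pi)v$. Let $\Theta(x)\in[1,\infty]$ be the least $\lambda\ge1$ for which some affine $L$ satisfies
$$|v(y)-L(y)|\le\lambda|y-x|^2\quad\text{for all }y\in\mathbb R^d.$$

**Theorem 6 (Regularity under an arbitrary policy).** Under Assumption 1:

(a) $\|b\|\le Ch$.

(b) For $A=\tau^{-1}\int_\tau^{2\tau}S_t\,dt$, we have $\|A(I-\Pi)\|\le Ch/\sqrt\tau$.

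(c) For $B\in\mathcal D_j$ with $0\le j\le J$, $\;\|b\|_{5B}\le Ch2^{-j}\sqrt{m(B)}\,\inf_B\Theta$.

(d) $m(\Theta>\lambda)\le C\lambda^{-p}$ for all $\lambda\ge1$.

**Proof.** Part (a) follows from Lemma 5 and (1). For (b), note that
$$A(I-S_{h^2})=\frac1\tau\Big(\int_\tau^{\tau+h^2}S_t\,dt-\int_{2\tau}^{2\tau+h^2}S_t\,dt\Big)$$
has norm at most $2h^2/\tau$. Lemma 5, applied to $A^*g$, gives
$$\|(I-\Pi)A^*g\|^2\le C\langle g,A(I-S_{h^2})A^*g\rangle\le Ch^2\|g\|^2/\tau.$$
Take adjoints. Parts (c) and (d) are proved in Appendix A. ∎

Parts (b) and (c) are designed to be multiplied. With lookahead $\tau\approx4^{-j}$ they give $h2^j\cdot h2^{-j}=h^2$ at every scale $j$.

## 5. SAR: a policy evaluation algorithm

### 5.1. SAR

Shorten And Refit (SAR) begins with Monte Carlo regression. Each later round bootstraps from the previous fit, using a shorter lookahead.

**Algorithm 1: Shorten And Refit**

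Set $\ell=\log n$, $J=\lfloor(\log_2n)/d\rfloor$, $h=2^{-J}$, $N=\lfloor n/(J+1)\rfloor$ and $v_{-1}=0$. Set $\tau_0=\ell$, and $\tau_j=4^{-j}/\ell^2$ for $j\ge1$.

For $j=0,\dots,J$:

1. Take $N$ unused episodes. Along each, form the targets
$$Y_t=\frac1{\tau_j}\int_{\tau_j}^{2\tau_j}\Big(\int_t^{t+u}r(X_s)\,ds+v_{j-1}(X_{t+u})\Big)du.$$
2. On each cell $Q$, let $v_j$ be the affine function $f$ minimizing
$$\sum_{\text{episodes}}\int_0^\zeta1_Q(X_t)\,(f(X_t)-Y_t)^2\,dt.$$
If the minimizer is not unique, or $\sup_Q|f|>\ell$, set $v_j=0$ on $Q$.

Return $\hat v=v_J$.

### 5.2. Performance guarantee for SAR

Write $\varepsilon_n=n^{-1/2}+n^{-2/d}$, and let $X^*\sim m$ be a test state independent of the data.

**Theorem 7 (Performance guarantee for SAR).** Let Assumptions 1 and 2 hold, with $n\ge3$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over the data and $X^*$,

$$|\hat v(X^*)-v(X^*)|\le C\Big(\frac{\log n}{\delta}\Big)^C\varepsilon_n. \tag{3}$$

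Moreover, $\mathbb E\|\hat v-v\|^2\lesssim n^{-2/d}$.

We may assume that $n$ is large, since otherwise the claims hold by enlarging $C$. The proof rests on a decomposition of the errors $e_j=v_j-v$.

Let $A_j=\tau_j^{-1}\int_{\tau_j}^{2\tau_j}S_t\,dt$. By the Markov property, given the earlier rounds and the episode up to time $t$, the target $Y_t$ has mean $g_j(X_t)$, where
$$g_j=v+A_je_{j-1}.$$
Note that $|A_0e_{-1}|\le1/n\le h^2$.

Let $\tilde A_0=0$. For $j\ge1$, let $\tilde A_j$ be the kernel $A_j(x,dy)$ restricted to $|y-x|_\infty\le2^{-j}$. Let $\Omega=[-\lceil\ell^3\rceil,\lceil\ell^3\rceil)^d$. The exponential martingale inequality gives, for $j\ge1$,

$$m(\Omega^c)\le n^{-4},\qquad (A_j-\tilde A_j)1\le n^{-4},\qquad\|A_j-\tilde A_j\|\le n^{-2}. \tag{4}$$

The last bound follows from the second by Cauchy–Schwarz and (1).

Define the noise $\xi_j$ and the remainder $q_j$ by

$$\langle w,\xi_j\rangle=\frac1N\sum_{\text{episodes}}\int_0^\zeta(1_\Omega\Pi w)(X_t)\,(Y_t-g_j(X_t))\,dt\quad\text{for all }w\in L^2(m), \tag{5}$$

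$$e_j=\Pi\tilde A_je_{j-1}-b+\xi_j+q_j. \tag{6}$$

Finally, let $U_j=\Pi\tilde A_J\cdots\Pi\tilde A_{j+1}$, with $U_J=I$. Each $U_j$ is a contraction on $L^2(m)$. It is also local: the factor $\Pi\tilde A_i$ reaches a distance at most $2\cdot2^{-i}$, so on $B\in\mathcal D_j$ the function $U_jf$ depends only on $f1_{5B}$.

The next three propositions hold for $0\le j\le J$. Each is proved in its own appendix.

**Proposition 8 (Linearization).** $\mathbb E\|e_j\|^2\lesssim h^2$ and $\mathbb E\|q_j\|_1\lesssim h^2$.

**Proposition 9 (Noise).** $\|U_jf\|_1\lesssim\|f\|_1$ for all $f$, and $\mathbb E\|U_j\xi_j\|_1\lesssim2^{j(d/2-2)}/\sqrt n$.

**Proposition 10 (Bias).** Let $\Theta_h(x)$ be the infimum of $\Theta$ over the cell containing $x$. Then $\int|U_jb|/\Theta_h\,dm\lesssim h^2$.

**Proof of Theorem 7.** Since $n^{-1/d}\le h<2n^{-1/d}$, Proposition 8 gives the mean square bound. Unrolling (6) gives
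$$e_J=\sum_{j=0}^JU_j(-b+\xi_j+q_j).$$
We have $2^{j(d/2-2)}/\sqrt n\le\max(n^{-1/2},h^2)$ and $\Theta_h\ge1$. The three propositions therefore yield

$$\mathbb E\int\frac{|\hat v-v|}{\Theta_h}\,dm\lesssim\varepsilon_n. \tag{7}$$

By Theorem 6(d), $\Theta_h(X^*)\le(2C/\delta)^{1/p}$ with probability at least $1-\delta/2$. Markov's inequality applied to (7) and a union bound give (3). ∎

**Remark 11 (Gradients).** Greedy improvement of the drift needs $\nabla v$, which exists wherever $\Theta<\infty$. For such a point $x$ in a cell $Q$, Lemma 4(b) gives
$$h|\nabla\hat v-\nabla v|(x)\le\frac C{m(Q)}\int_Q|\hat v-v|\,dm+C\Theta(x)h^2.$$
By (7), for $d\ge4$ the bound (3) also holds for $\nabla\hat v-\nabla v$, with $n^{-1/d}$ in place of $\varepsilon_n$.

### 5.3. Optimality of SAR

**Theorem 12 (Typical error).** There is $c=c(d)>0$ such that, for every $n$ and every estimator, some process in $\mathcal M(1)$ with $a=I$ and $r(x)=\sin x_1$ satisfies
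$$\mathbb P\big(|\hat v(X^*)-v(X^*)|\ge c\,\varepsilon_n\big)\ge c.$$
This remains true for learners that adaptively choose starting states and stopping rules, provided their expected total simulated time is at most $n$.

**Theorem 13 (Stronger losses).** Let $d\ge4$ and $s>0$. There are $\Lambda$ and $c>0$ such that, for every $n$ and every estimator based on $n$ episodes,

$$\sup_{\mathcal M(\Lambda)}\mathbb P\big(|\hat v(X^*)-v(X^*)|\ge cn^{-s}\big)\ge cn^{-2/d-s},$$

$$\sup_{\mathcal M(\Lambda)}\mathbb P\Big(\sup_{t\le4}|\hat v(X_t)-v(X_t)|\ge cn^{-s}\Big)\ge cn^{-s},$$

where $(X_t)$ is a fresh, unstopped trajectory. The hard instances have zero drift and smooth coefficients.

The first bound forces a mean square error of at least $c^3n^{-2/d-3s}$. So no better exponent than that in Theorem 7 holds for all $\Lambda$.

The second bound concerns guarantees like that of TAR, which hold at all times along a trajectory. Without quantitative smoothness, their error and failure probability cannot both decay with an exponent independent of $\Lambda$.

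## 6. Conclusions

Uniform ellipticity is enough for policy evaluation. At typical states, a measurable diffusion matrix has the same minimax exponent as Brownian noise. Roughness costs accuracy only on a small set of states, and Theorem 13 quantifies that cost.

Our constants, including the powers of $\log n$ and $1/\delta$, depend on $d$ and $\Lambda$, and we have not optimized them. The best mean square exponent in dimension three remains open, as does the extension to discretely observed trajectories.

## Appendix A. Proof of Theorem 6(c) and (d)

**Part (c).** This is a Caccioppoli inequality for $D$. Let $\varrho=2^{-j}$ and $s=h^2\le\varrho^2$. Take $x_0\in B$ with $\lambda=\Theta(x_0)<\infty$, let $L$ be the associated affine function, and put $f=v-L$. Then $|f(y)|\le\lambda|y-x_0|^2$. Taking $|y-x_0|=1$ shows that $|\nabla L|\le3\lambda$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $5B$ and supported in $7B$, with $|\nabla\chi|\le C/\varrho$ and $|D^2\chi|\le C/\varrho^2$. Put $F=\chi f$. On $5B$ we have $b=(I-\Pi)F$, so Lemma 5 gives $\|b\|_{5B}^2\le CD(F)$.

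Write $\delta g=g(y)-g(x)$. By (2),

$$\tfrac12D(F)\le(1-e^{-s})\|F\|^2-\int_{7B}\int F(x)\,\delta F\;S_s(x,dy)\,m(dx).$$

Direct expansion gives

$$F(x)\,\delta F=F(x)\chi(x)\,\delta f+F(x)f(x)\,\delta\chi-f(x)f(y)(\delta\chi)^2+f(x)\,\delta\chi\,\delta F.$$

For $x\in7B$ we have $|f(x)|\le C\lambda\varrho^2$ and $|f(y)|\le C\lambda(\varrho^2+|y-x|^2)$. Now use (1), Itô's formula and the moment bounds $\int|y-x|^{2k}P_s(x,dy)\le Cs^k$ for $k=1,2$. With all integrals taken against $S_s(x,dy)$, they give

$$\Big|\int\delta f\Big|\le C\lambda s,\qquad\Big|\int\delta\chi\Big|+\int(\delta\chi)^2\le\frac{Cs}{\varrho^2},\qquad\int|f(y)|(\delta\chi)^2\le C\lambda s.$$

Let $K=\lambda^2\varrho^2s\,m(7B)$. The first three terms of the expansion contribute at most $CK$, as does $(1-e^{-s})\|F\|^2$. By Cauchy–Schwarz, the fourth contributes at most $C\sqrt{KD(F)}$. Hence $D(F)\le CK$. Lemma 4(a) gives $m(7B)\le Cm(B)$, which proves (c).

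**Part (d).** By (1), $|P_tv-v|\le2t$. Suppose $\phi\in C_b^2$ touches $v$ from below at $x$. Then $(P_t\phi-\phi)(x)\le2t$. Apply Itô's formula, divide by $t$ and let $t\to0$ to get
$$\mathcal P(D^2\phi(x))\le4+2\Lambda|\nabla\phi(x)|.$$
Thus $\mathcal P(D^2v)\le C+|\nabla v|^2$ in the viscosity sense.

The increasing change of unknown $w=-e^{-\Lambda v}$ removes the gradient term. Indeed, on test functions,
$$D^2w=\Lambda e^{-\Lambda v}\big(D^2v-\Lambda\nabla v\nabla v^\top\big),$$
so $\mathcal P(D^2w)\le C$. On the unit ball about any point $z$, Theorem 3 therefore applies to a constant multiple of $w-C|x-z|^2$.

Now $v=\Phi(w)$, where $\Phi$ is convex and increasing, with bounded derivative on the range of $w$. So a paraboloid touching $w$ from below yields one of comparable opening touching $v$. The same argument applies to $-v$. Where $v$ is touched from both sides, the two slopes coincide. Since $|v|\le1$, the resulting bound extends from the unit ball to $\mathbb R^d$ at the cost of a constant factor.

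Hence $|\{\Theta>\lambda\}\cap[-R,R]^d|\le CR^d\lambda^{-c}$ for $R\ge1$. By Theorem 2 and $\int|x|\,dm\le C$,
$$m(\Theta>\lambda)\le CR\lambda^{-c/d}+C/R.$$
Take $R=\lambda^{c/(2d)}$. ∎

## Appendix B. Proof of Proposition 8

We first control repeated visits to a cell.

**Lemma 14.** There are numbers $\gamma_Q$ with $\sum_{Q\subset\Omega}\gamma_Q/N\lesssim h^2$ such that, for every $f$ supported in a cell $Q$,
$$\mathbb E\Big(\int_0^\zeta f(X_t)\,dt\Big)^2\le\gamma_Q\|f\|^2.$$

**Proof.** The left side equals $2\int_0^\infty\langle f,S_tf\rangle\,dt$. Let $B_i\in\mathcal D_i$ contain $Q$. For $t\ge4^{-i}$, Lemma 4(c) gives
$$\langle f,S_tf\rangle\le C\|f\|_1^2/m(B_i)\le C\|f\|^2\,m(Q)/m(B_i).$$
Use this on $[4^{-i},4^{1-i}]$ for $1\le i\le J$, and on $[1,\ell^2]$ with $i=0$. Use (1) for $t<h^2$ and for $t>\ell^2$. This shows that we may take
$$\gamma_Q=C\ell^2\sum_{i=0}^J4^{-i}\,\frac{m(Q)}{m(B_i)}.$$
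Summing over the cells in $\Omega$ gives $C\ell^2|\Omega|\sum_i2^{i(d-2)}\lesssim h^{2-d}\le nh^2$. ∎

**Proof of Proposition 8.** Condition on the earlier rounds. Write $g=g_j$ and $\bar e=A_je_{j-1}$, so that $g=v+\bar e$. The targets, $g$ and $\Pi g$ are all bounded by $C\ell$.

Fix a cell $Q\subset\Omega$. Let $\phi$ be the vector of an $L^2(m)$-orthonormal basis of the affine functions on $Q$, extended by zero. By Lemma 4(b), $|\phi|^2\le C/m(Q)$. Let $G$, $z$ and $z'$ be the averages over the $N$ episodes of

$$\int\phi\phi^\top(X_t)\,dt,\qquad\int\phi(X_t)(Y_t-g(X_t))\,dt,\qquad\int\phi(X_t)\,(g-\Pi g)(X_t)\,dt.$$

Their means are $I$, $0$ and $0$. On $Q$ we have $\xi_j=\phi^\top z$. When $G$ is invertible, the least-squares fit is
$$f=\Pi g+\phi^\top G^{-1}(z+z').$$

Apply Lemma 14 to the entries of $\phi\phi^\top$, to $1_Q$, and to the entries of $\phi\,(g-\Pi g)$. This gives

$$\mathbb E\|G-I\|^2\le\frac{C\gamma_Q}{Nm(Q)},\qquad\mathbb E|z|^2\lesssim\frac{\gamma_Q}N,\qquad\mathbb E|z'|^2\le\frac{C\gamma_Q\|g-\Pi g\|_Q^2}{Nm(Q)}\lesssim\frac{\gamma_Q}N. \tag{8}$$

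Set $Z_Q=m(Q)\|G-I\|^2+|z|^2+|z'|^2$, so that $\sum_{Q\subset\Omega}\mathbb EZ_Q\lesssim h^2$. We claim that

$$\|e_j\|_Q\le\|\Pi g-v\|_Q+C\ell\sqrt{Z_Q}, \tag{9}$$

$$\int_Q|v_j-\Pi g-\xi_j|\,dm\lesssim Z_Q+\|\bar e\|_Q^2+\sqrt{m(Q)}\,|z'|. \tag{10}$$

The left side of (10) is always at most $C\ell\,m(Q)+\sqrt{m(Q)}|z|$. So (10) holds whenever $m(Q)\le C(Z_Q+\|\bar e\|_Q^2)$. There are three cases.

*Case 1: $\|G-I\|>1/2$.* Then $m(Q)\le4Z_Q$, which gives (10). It also gives (9), since $|e_j|\le\ell+1$.

*Case 2: $\|G-I\|\le1/2$ and $v_j=f$.* Then $\|f-\Pi g\|_Q\le2(|z|+|z'|)$, which gives (9). Also
$$f-\Pi g-\xi_j=\phi^\top\big((G^{-1}-I)z+G^{-1}z'\big).$$
Its $L^1$ norm is at most $2\sqrt{m(Q)}(\|G-I\||z|+|z'|)$, which gives (10).

*Case 3: $\|G-I\|\le1/2$ and $\sup_Q|f|>\ell$.* For large $n$, Lemma 4(b) gives $\|f\|_Q\ge2\sqrt{m(Q)}$. Since $v_j=0$ on $Q$,
$$\|e_j\|_Q\le\sqrt{m(Q)}\le\|f-v\|_Q,$$
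and (9) follows as in Case 2. Moreover,
$$2\sqrt{m(Q)}\le\|f\|_Q\le\sqrt{m(Q)}+\|\bar e\|_Q+2(|z|+|z'|),$$
so $m(Q)\le C(Z_Q+\|\bar e\|_Q^2)$ and (10) holds.

By (4), the cells outside $\Omega$ contribute at most $C\ell n^{-2}$ to each norm. Summing (9) in squares therefore gives
$$\|e_j\|\le\|A_je_{j-1}\|+\|b\|+C\ell\Big(\sum_QZ_Q\Big)^{1/2}+C\ell n^{-2}.$$
We have $\|A_j\|\le1$, $\|A_0e_{-1}\|\le1/n$ and $\|b\|\le Ch$. Minkowski's inequality over the $J+1$ rounds gives $\mathbb E\|e_j\|^2\lesssim h^2$. Consequently $\mathbb E\|\bar e\|^2\lesssim h^2$ in every round.

Next sum (10) over cells. By (8) and Cauchy–Schwarz, the last term contributes, in conditional expectation,
$$C\Big(\sum_Q\gamma_Q/N\Big)^{1/2}\|g-\Pi g\|\lesssim h\,(\|b\|+\|\bar e\|).$$
Thus $\mathbb E\|v_j-\Pi g-\xi_j\|_1\lesssim h^2$. This function differs from $q_j$ by $\Pi(A_j-\tilde A_j)e_{j-1}$, which is bounded by $C/n\le Ch^2$. ∎

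## Appendix C. Proof of Proposition 9

For $j<J$, write $U_j=WT$ with $W=U_{j+1}\Pi$ and $T=\tilde A_{j+1}$. For $j=J$ the first claim is trivial, and $U_J\xi_J=WT\xi_J$ with $W=I$ and $T=\Pi$. In both cases Lemma 4 shows that $Tf(x)=\langle w_x,f\rangle$, where

$$|w_x|+|\Pi w_x|\lesssim1_{3B}/m(B)\qquad\text{for }x\in B\in\mathcal D_j. \tag{11}$$

The operator $W$ is an $L^2(m)$ contraction, and $WF$ on $B$ depends only on $F1_{5B}$. By Cauchy–Schwarz and Lemma 4(a),

$$\|WF\|_1\le\sum_{B\in\mathcal D_j}\sqrt{m(B)}\,\|F\|_{5B}\le C\sum_{B\in\mathcal D_j}\sqrt{m(B)}\,\|F\|_B. \tag{12}$$

With $F=Tf$, (11) bounds each summand by $\|f1_{3B}\|_1$, up to logarithms. This proves the first claim.

For the second claim, condition on the earlier rounds, and let $\kappa(x)^2$ be the variance of $Y_0$ when the episode starts at $x$. It is at most $\mathbb E_x(Y_0-v(x))^2$. The difference $Y_0-v(x)$ is the average over $u\in[\tau_j,2\tau_j]$ of
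$$\int_0^ur(X_s)\,ds+\big(v(X_u)-v(x)\big)+e_{j-1}(X_u).$$
So (1) and (2) give $\|\kappa\|^2\le C(\tau_j^2+\tau_j+\|e_{j-1}\|^2)$. By Proposition 8, or by $|e_{-1}|\le1$ when $j=0$, we get $\mathbb E\|\kappa\|\lesssim2^{-j}$.

The integrand of (5) at time $t$ has mean zero given the episode up to time $t$, and is determined by time $t+2\tau_j$. Its values at times more than $2\tau_j$ apart are therefore uncorrelated. Hence

$$\mathbb E\langle w,\xi_j\rangle^2\le\frac{4\tau_j}N\int_\Omega(\Pi w)^2\kappa^2\,dm.$$

With (11), this gives
$$\sqrt{m(B)}\;\mathbb E\|T\xi_j\|_B\lesssim\sqrt{\tau_j/N}\,\|\kappa\|_{3B\cap\Omega}.$$
The number of cubes $B\in\mathcal D_j$ for which $3B$ meets $\Omega$ is $\lesssim2^{jd}$. By (12) and Cauchy–Schwarz, and after removing the conditioning,

$$\mathbb E\|U_j\xi_j\|_1\lesssim\sqrt{\tau_j2^{jd}/N}\;\mathbb E\|\kappa\|\lesssim2^{j(d/2-2)}/\sqrt n.\qquad∎$$

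## Appendix D. Proof of Proposition 10

For $j<J$, Theorem 6(b) and (4) give
$$\|U_j(I-\Pi)\|\le\|\tilde A_{j+1}(I-\Pi)\|\lesssim h2^j.$$
For $j=J$ the same bound is trivial, as $h2^J=1$.

Let $B\in\mathcal D_j$. Since $5B$ is a union of cells, $b1_{5B}$ lies in the range of $I-\Pi$. Locality and Theorem 6(c) give
$$\|U_jb\|_B\lesssim h2^j\|b\|_{5B}\le Ch^2\sqrt{m(B)}\,\inf_B\Theta.$$
On $B$ we have $\Theta_h\ge\inf_B\Theta$. Cauchy–Schwarz therefore gives $\int_B|U_jb|/\Theta_h\,dm\lesssim h^2m(B)$. Sum over $B$. ∎

## Appendix E. Proof of Theorem 12

We use Assouad's method. Let $X_0=0$. With zero drift the value function is $v^0=\frac23\sin x_1$, and $\partial_1v^0>1/3$ on $[0,1]^d$.

Split $[0,1]^d$ into $k^d$ cubes $Q_i$ with centres $x^i$. Fix a smooth $\phi$, supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For signs $\omega_i$ and small $\gamma>0$, put

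$$\psi=\gamma k^{-2}\sum_i\omega_i\,\phi(k(x-x^i)),\qquad\mu_\omega=\frac{\psi-\frac12\Delta\psi}{\partial_1(v^0+\psi)}\,\mathbf e_1,$$

with $\mu_\omega=0$ outside $[0,1]^d$. Then $|\mu_\omega|\le C\gamma\le1$. The function $v=v^0+\psi$ solves $\frac12\Delta v+\mu_\omega\cdot\nabla v-v+r=0$, so it is the value function.

Take $(k,\gamma)=(\lceil n^{1/d}\rceil,\gamma_0)$ if $d\ge4$, and $(k,\gamma)=(1,\gamma_0/\sqrt n)$ otherwise. In both cases $\gamma k^{-2}\ge c\gamma_0\varepsilon_n$.

Flipping $\omega_i$ changes the drift only on $Q_i$. By Girsanov's theorem and the chain rule, the relative entropy between the two laws of the data is at most $C\gamma^2$ times the expected observed time in $Q_i$. This also holds for adaptive learners. Its average over $i$ is at most $C\gamma^2nk^{-d}\le C\gamma_0^2$. For small $\gamma_0$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$.

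On the middle part of $Q_i$, the two value functions differ by $2\gamma k^{-2}$. So, for uniformly random $\omega$, the set
$$E=\{x\in[0,1]^d:|\hat v(x)-v(x)|\ge\gamma k^{-2}\}$$
has expected volume at least $2^{-d}/4$.

For $t\in[1,2]$, Brownian motion lies in $E$ with probability at least $c|E|$. Since $|\mu_\omega|\le1$, Girsanov's theorem and Cauchy–Schwarz give $m(E)\ge c|E|^2$. By Jensen's inequality, $\mathbb E\,m(E)\ge c$ on average over $\omega$, and hence for some $\omega$. ∎

## Appendix F. Proof of Theorem 13

We prescribe a function with indefinite Hessian and then choose the diffusion matrix to make it a solution. This device is familiar from counterexamples in regularity theory (Safonov, 1987; Le et al., 2026). Here we also need the process to reach the rough part of the function, and to spread out over it.

Until the last paragraph, constants depend only on $d$. Fix a small $\eta=\eta(d)>0$ and a large $R$ with $\eta R^2\ge1$. The drift is zero. Let $\chi_k$ denote a smooth function with values in $[0,1]$, equal to one when $|\cdot|_\infty\le k$ and to zero when $|\cdot|_\infty\ge k+1$.

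### F.1. Construction

A *block* of scale $\varrho$ is a cube of side $18\varrho$. Its local coordinates $x=(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$ are obtained by centring, dividing by $\varrho$, and possibly exchanging the first two coordinates with the next two. On a block we require $a=I$ and

$$v=\text{affine}+\tfrac\lambda2(y_1^2-y_2^2)+\tfrac{\lambda'}2(z_1^2-z_2^2),\qquad0\le\lambda'\le\lambda.$$

We call $\lambda$ its *height* and $\{|x-7\mathbf e_1|_\infty\le1\}$ its *entrance*.

To refine a block, let $(y^i,z^k)$ range over the points of $(40/R)\mathbb Z^d$ with maximum norm at most $1/2$. There are at least $(R/80)^d$ of them. Put $\phi(z)=\chi_{10}(z)(z_1^2-z_2^2)/2$, and add
$$\eta\lambda\,\chi_2(y)\sum_k\phi(R(z-z^k))$$
to $v$. Then set $a=\operatorname{diag}(\alpha,\alpha',1,\dots,1)$, where

$$\alpha=1+(R^2-1)\chi_4(y)\chi_4(z)\Big(1-\chi_1(y)\sum_k\chi_9(R(z-z^k))\Big),\qquad\alpha'=\frac{\alpha\,\partial_{y_1}^2v+\Delta_zv}{-\partial_{y_2}^2v}. \tag{13}$$

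By construction $\operatorname{tr}(aD^2v)=0$, and nothing changes outside $|x|_\infty<5$.

We check ellipticity. Both $\partial_{y_1}^2v$ and $-\partial_{y_2}^2v$ equal $\lambda(1+O(\eta))$, and $|\Delta_zv|\le C\eta\lambda R^2$. So $\alpha'/\alpha\in[1/2,2]$ wherever $\alpha=R^2$. Wherever $\alpha\ne R^2$, the added term is locally either zero or a harmonic function of $z$ alone, and so $\alpha'=\alpha$.

The cube of local side $18/R$ about each $(y^i,z^k)$ is a new block, with the two coordinate pairs exchanged. These *children* have scale $\varrho/R$ and height $\eta\lambda+\lambda'/R^2\in[\eta\lambda,2\eta\lambda]$.

Start with $a=I$ and a small, smooth, compactly supported $v^0$ that equals $\lambda_0(x_1^2-x_2^2)/2$ on $[-9,9]^d$. Let $X_0=7\mathbf e_1$, and refine for $K$ generations. This produces $M\ge(R/80)^{dK}$ final blocks, of scale $\varrho=R^{-K}$ and common height $\lambda\ge\lambda_0\eta^K$.

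In each final block $Q$, add $\omega_Q\eta\lambda\chi_2(x)$ to $v$, with $\omega_Q=\pm1$. There, take $\alpha=1$ and define $\alpha'$ by the second formula in (13), so that $\alpha'\in[1/2,2]$. Put $r=v-\frac12\Delta v^0$.

The heights are summable, so $|r|\le1$ when $v^0$ is small. Since $\operatorname{tr}(aD^2v)=\Delta v^0$ everywhere, $v$ is the value function. All these processes have smooth coefficients and lie in $\mathcal M(2R^2)$.

### F.2. Reaching the final blocks

**Lemma 15.** Start the process in the entrance of a refined block. There is a stopping time $T\le2$, in local time units, at which it lies in the entrance of any given child with probability at least $c_1R^{-d}$.

**Proof.** Fix the child at $(y^i,z^k)$ and write $w=R(z-z^k)$. The paths used below avoid every region changed in later generations.

*Step 1.* In the part of the block where $|y|_\infty>3$ and $|z|_\infty<4$, the process $z$ is a standard Brownian motion. Independently, $y$ is a planar Brownian motion run at speed $1+(R^2-1)\chi_4(y)$. This speed is at least one, and equals one near the entrance.

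Let $T_1$ be the first time $|y-3.5\mathbf e_1|_\infty\le1/4$. With probability at least $c$, we have $T_1\in[1/2,1]$ and $3<|y|_\infty<9$ until then. Given this, with probability at least $cR^{2-d}$, the process $z$ stays in $|z|_\infty<4$ and satisfies $|w-15\mathbf e_1|_\infty\le1$ at time $T_1$.

*Step 2.* Where $|y|_\infty<4$ and $|w-15\mathbf e_1|_\infty<2$, we have $\alpha=\alpha'=R^2$. Over a time $R^{-2}$, the pair $(y,w)$ therefore moves as a standard Brownian motion does over unit time. With probability at least $c$ it stays in this region and ends with $|y|_\infty\le1/2$ and $|w-15\mathbf e_1|_\infty\le1$.

*Step 3.* Run for a further time $R^{-2}$. With probability at least $c$, the Brownian motion $w$ does all of the following:

- it stays in $(5,17)\times(-2,2)^{d-3}$;
- it stays in $|w-15\mathbf e_1|_\infty<2$ for the first half of the time;
- it ends in $|w-7\mathbf e_1|_\infty\le1$.

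While $|y|_\infty<1$, the matrix $a$ depends only on $z$. Given such a path of $w$, the coordinates of $y$ are thus independent Brownian motions, run for times in $[1/2,2]$. With probability at least $cR^{-2}$, $y$ stays in $|y|_\infty<1$ and ends with $|y-y^i|_\infty\le1/R$.

The process is now in the child's entrance. Take $T=\min(T_1,1)+2R^{-2}$, which does not depend on the child. ∎

By the strong Markov property, there is a stopping time $T\le3$ at which $X_T$ lies in the entrance of each given final block with probability at least $(c_1R^{-d})^K$, whatever the signs.

### F.3. The data miss most final blocks

In local coordinates, a final block carries one of two smooth diffusion matrices, and neither depends on $R$ or $K$. Its heat kernel, killed at the boundary of the block, is therefore at least $c$ between any two points of $\{|x|_\infty\le8\}$, at local times in $[1,2]$.

Let $p_Q$ be the probability that an episode enters the part $|x|_\infty\le3$ of $Q$. On one of the two cubes $|x\pm7\mathbf e_1|_\infty\le1$ we have $|\nabla v|\ge\lambda/\varrho$, in the original coordinates. After entering, the episode spends expected time at least $c\varrho^2$ in that cube. Thus
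$$\int_Q|\nabla v|^2\,dm\ge cp_Q\lambda^2.$$
Itô's formula for $v^2$ gives
$$\int\nabla v^\top a\nabla v\,dm=-v(X_0)^2+\int(2vr-v^2)\,dm\le1.$$
Since $a\succeq I/2$, it follows that $\sum_Qp_Q\le C_1\eta^{-2K}$.

Let $K$ be the least positive integer with $(\eta^2(R/80)^d)^K\ge2C_1n$. Then $n\sum_Qp_Q\le M/2$. Flipping $\omega_Q$ changes $a$ and $r$ only in the part $|x|_\infty<3$ of $Q$. By pathwise uniqueness, it changes the law of the data by at most $np_Q$ in total variation. It also changes $v$ by $2\eta\lambda$ on the inner cube $|x|_\infty\le2$.

For uniformly random signs, the set $E=\{|\hat v-v|\ge\eta\lambda\}$ therefore covers, in expectation, at least a quarter of the union of the inner cubes.

Put $c_2=c_1/80^d$. By Section F.2 and the heat kernel bound, for each $t\in[1,2]$ a fresh trajectory satisfies
$$\mathbb P\big(X_{T+t\varrho^2}\in E\big)\ge cM(c_1R^{-d})^K\ge c\,c_2^K,$$
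where the probability includes the signs and the data. Taking $t=1$, the trajectory meets $E$ by time $4$ with probability at least $c\,c_2^K$. Integrating over $t$ gives $\mathbb E\,m(E)\ge c\,c_2^KR^{-2K}$.

Finally, $K\le1+\log(2C_1n)/(d\log R-C)$. Given $s>0$, choose $R$ so large that, with a constant $c$ depending on $d$ and $R$,
$$\eta\lambda\ge cn^{-s},\qquad c_2^K\ge cn^{-s},\qquad c_2^KR^{-2K}\ge cn^{-2/d-s}.$$
Both claims follow with $\Lambda=2R^2$. ∎
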